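\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb P}\def\R{\mathbb R}\def\E{\mathbb E}
\def\X{\mathcal X}\def\XX{\mathbb X}\def\T{\mathcal T}\def\EE{\mathcal E}
\def\1{\mathbf 1}\def\eps{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Attainable pasts, minimal risk and comparison for BSDEs with jumps and delayed generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
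\maketitle

\begin{abstract}
We determine, at positive times, the value of the optimal stopping problem for the risk measure induced by a BSDE with delayed generator, driven by a Brownian motion and a Poisson random measure. We assume a smallness condition weaker than the usual one, a finite jump intensity, and that the payoff is not itself a solution. The value is then given by a pathwise optimization over all the pasts that stopping rules can produce, and we describe these pasts exactly. The past of $Z$ is subject to no constraint, so that a linear delay in $Z$, however weak, makes the minimal risk equal to $-\infty$. Under the same smallness condition, and for any $\sigma$-finite intensity, we also give a necessary and sufficient condition on the generator for comparison to hold at all stopping-time horizons. A generator independent of the value process satisfies it only if it has no delay.
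\end{abstract}

\noindent\textbf{MSC}: 60H10, 60G40, 34K50, 91G70.\\
\textbf{Keywords}: Backward stochastic differential equations; Delayed generators; Jump processes; Optimal stopping; Dynamic risk measures; Comparison principle.

\section{Introduction}
A standard way of making the risk measures of Artzner et al.\ \cite{ADEH} dynamic is to solve a backward stochastic differential equation (BSDE) and to take minus its first component; see \cite{RG}. In a filtration with jumps, Quenez and Sulem \cite{QS} showed that the smallest risk obtainable by stopping a payoff $\psi$ is $-Y$, where $Y$ solves the BSDE reflected on $\psi$. Their proof rests on the comparison principle.

Delong and Imkeller \cite{DI1,DI2} allowed the generator to depend on the past of the solution. They proved well-posedness under a smallness condition and showed that comparison can fail. Delong \cite{De} used this failure to model non-monotone preferences, and reflected versions were solved in \cite{ZR,LT}. Tuo and Aman \cite{TA} then posed the stopping problem. Let $(X^\tau,Z^\tau,U^\tau)$ solve the delayed BSDE on $[0,\tau]$ with terminal value $\psi(\tau)$. Their minimal risk at a stopping time $\sigma$ is
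\begin{equation}\label{value}
v(\sigma)=\essinf_{\sigma\le\tau\le T}\big(-X^\tau(\sigma)\big).
\end{equation}
They state that $v(\sigma)=-Y(\sigma)$ when $\sigma$ is below a certain stopping time $\overline\sigma$. As printed, the infimum defining $\overline\sigma$ allows two equal stopping rules, so that $\overline\sigma=0$. The value at positive times is therefore left undetermined.

Our aim is to compute it. The difficulty is that a rule $\tau\ge\sigma$ changes the solution \emph{before} $\sigma$. What the agent would have done in scenarios that did not occur alters the past of $(X,Z,U)$ in the scenario that did, and the generator remembers this past. So we ask: \emph{which pasts can be produced, in a given scenario, by the choice of a stopping rule?}

Theorem \ref{main} answers this question under a smallness condition, for a finite jump intensity and a payoff that is not itself a solution. Up to closure, a past $(y,z,u)$ is attainable exactly when the level $y$ and the post-jump level $y+u$ stay between the best and the worst continuation values. There is no constraint on $z$, and the past need not satisfy any differential equation. Thus \eqref{value} is a deterministic optimization problem for each $\omega$. For a linear delay in $Z$ we obtain $v(\sigma)=-\infty$ almost surely, even when $\psi(t)=t^2$. In an example with delay in $U$ we obtain $v(\sigma)=-e^k$ with $k>0$, while the reflected BSDE gives $-1$.

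The same construction settles when comparison holds at all stopping-time horizons, under the smallness condition and for any $\sigma$-finite intensity (Theorem \ref{comp}). The generator must have no memory of $z$, must be nondecreasing in the past of the pair $(y,y+u)$, and must obey a one-sided bound in the present value of $u$. The closest earlier results we know are sufficient conditions. Comparison up to a stopping time depending on the two solutions is treated in \cite{DI1,TA}. Zheng and Zong \cite[Proposition 2.6]{ZZ} treat Brownian generators that are nondecreasing in $y$ and have no delay in $z$. Necessary and sufficient conditions are known for BSDEs without delay \cite{Zhu} and for forward equations with delay \cite{HW}. In the forward case one may prescribe the initial segment. Here the past is part of the unknown, and producing it is the main step.

Theorem \ref{main} is reminiscent of the support theorems of \cite{SV,CK}, except that the noise is fixed and the stopping rule varies. We borrow three classical ideas: the sign-of-increment integrands that rule out pathwise integration against Brownian motion \cite[Chapter I]{Pr}, the short-time expansion used in converse comparison theorems \cite{BCHMP}, and the use of Tanaka's formula with a lattice combination of two solutions, as in \cite{HW}.

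Section 2 formulates the problem and states the result on attainable pasts. Section 3 studies forward equations. Section 4 solves the stopping problem, and Section 5 deals with comparison.

\section{Formulation of the problem}
Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$. Let $N$ be an independent Poisson random measure on $\R_+\times E$, $E=\R^\ell\setminus\{0\}$, with intensity $dt\,m(d\zeta)$. The measure $m$ is $\sigma$-finite, possibly zero, and $\tilde N$ is the compensated measure. We use the augmented natural filtration and write $\E_\theta=\E[\,\cdot\,|\mathcal F_\theta]$. The set of stopping times with values in $[\theta,T]$ is $\T_\theta$. As usual, $\mathcal H^2$ is the space of square integrable predictable processes, and $\mathcal S^2$ that of adapted right continuous processes with left limits (rcll) whose supremum is square integrable.

\subsection{BSDEs with jumps and delayed generator}
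A \emph{history} is an element $h=(y_0,y,z,u)$ of
\[
\X=\R\times L^2(0,T)\times L^2(0,T;\R^d)\times L^2(dt\otimes m).
\]
At negative times we set $y=y_0$, $z=0$, $u=0$. We put
\[
|h(s)|^2=y(s)^2+|z(s)|^2+\int_Eu(s,\zeta)^2m(d\zeta),\qquad
\|h\|_t^2=Ty_0^2+\int_0^t|h(s)|^2ds .
\]
A \emph{predictable history} is a random element of $\X$ with predictable components and deterministic $y_0$. Those with $\E\|h\|_T^2<\infty$ form the space $\XX$, on which we write $\tn{h}_\theta=(\E_\theta\|h\|_T^2)^{1/2}$. A triple $(X,Z,U)$ with $X$ rcll is identified with the history $(X(0),X(\cdot-),Z,U)$. Throughout the paper the generator satisfies:
\begin{description}
\item[(A1)] $f(\cdot,h)\in\mathcal H^2$ for each $h\in\X$, and almost surely, for all $t,h,h'$,
\[
\int_0^t|f(s,h)-f(s,h')|^2ds\le K\|h-h'\|_t^2 .
\]
\item[(A2)] $\kappa:=\sqrt{K(T+2T^2)}\le 2/5$.
\end{description}
By Fubini's theorem, the Lipschitz condition of \cite{DI2,TA} implies (A1), whatever the delay measure. The condition $9TKe\max(1,T)<1$ used in \cite{DI1,TA} implies (A2). For $H\in\XX$ the primitive of $f(\cdot,H)$ is adapted, so $f(\cdot,H)\in\mathcal H^2$.

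A \emph{position} is a pair $p=(\tau,\xi)$ with $\tau\in\T_0$ and $\xi\in L^2(\mathcal F_\tau)$. Its risk is $-X$, where $H=(X,Z,U)\in\XX$ solves
\begin{equation}\label{bsde}
X(t)=\xi+\int_t^T\1_{\{s\le\tau\}}f(s,H)\,ds-\int_t^TZ\,dW-\int_t^T\!\!\int_EU\,d\tilde N,\qquad 0\le t\le T.
\end{equation}
Let $S(\xi,\varphi)$ be the solution of the BSDE with terminal value $\xi$ and given driver $\varphi\in\mathcal H^2$. Its first component is $\E_t[\xi+\int_t^T\varphi\,ds]$, and the It\^o isometry gives
\begin{equation}\label{lin}
\E_\theta\!\int_\theta^T\!|S(\xi,0)|^2ds\le(1+T)\,\E_\theta\xi^2,\qquad
\E_\theta\!\int_\theta^T\!|S(0,\varphi)|^2ds\le(T+T^2)\,\E_\theta\!\int_\theta^T\!\varphi^2ds .
\end{equation}
Hence $\Gamma^p(H)=S(\xi,\1_{[0,\tau]}f(\cdot,H))$ is a $\kappa$-contraction of $\XX$, and \eqref{bsde} has a unique solution $H^p=(X^p,Z^p,U^p)$.

We also need the equation restarted at $\theta\in\T_0$ from a prescribed past $h\in\XX$. Let $\Gamma^{\theta,h,p}(H)$ equal $h$ on $[0,\theta]$, including $y_0$, and $\Gamma^p(H)$ on $(\theta,T]$. This map is a $\kappa$-contraction for $\tn{\cdot}_0$ and for $\tn{\cdot}_\theta$. Its fixed point $H^{\theta,h,p}$ therefore satisfies
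\begin{equation}\label{res}
\tn{H^{\theta,h,p}-G}_\theta\le(1-\kappa)^{-1}\,\tn{\Gamma^{\theta,h,p}(G)-G}_\theta,\qquad G\in\XX .
\end{equation}
The same inequality holds for $H^p$, $\Gamma^p$ and $\tn{\cdot}_0$. Let $X^{\theta,h,p}$ be the first component of $\Gamma^p(H^{\theta,h,p})$. The \emph{continuation value} is $\EE^p_\theta(h)=X^{\theta,h,p}(\theta)$.

We say that a history $G$ \emph{runs forward} on $[\theta,\theta']$ with state $Y$ if it coincides on $(\theta,\theta']$ with a triple $(Y,Z,U)$ satisfying there
\begin{equation}\label{fwd}
dY(s)=-f(s,G)\,ds+Z(s)\,dW(s)+\int_EU(s,\zeta)\,\tilde N(ds,d\zeta).
\end{equation}

Part (i) of the next lemma is a standard conditional estimate; compare \cite[Proposition 2.5]{ZZ}.

\begin{lemma}\label{basic}
There is a constant $C=C(T)$ such that the following hold.
\begin{itemize}
\item[(i)] With $p'=(\tau',\xi')$ and $H'=H^{\theta,h',p'}$,
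\begin{align*}
|\EE^p_\theta(h)-\EE^{p'}_\theta(h')|^2&\le C\|h-h'\|_\theta^2+C\,\E_\theta\Big[|\xi-\xi'|^2+\int_{\tau\wedge\tau'}^{\tau\vee\tau'}f(s,H')^2ds\Big],\\
|\EE^p_\theta(h)|^2&\le C\|h\|_\theta^2+C\,\E_\theta\Big[\xi^2+\int_0^Tf(s,0)^2ds\Big].
\end{align*}
Moreover $\EE^p_\theta(h)\in L^2$, $H^p\in\XX$ and $X^p\in\mathcal S^2$ are continuous in $p\in L^2\times L^2$.
\item[(ii)] $\EE^p_\theta(H^p)=X^p(\theta)$. If $H=H^{\theta,h,p}$ and $\theta'\in\T_0$, then on $\{\theta'\ge\theta\}$ we have $H^{\theta',H,p}=H$ and $\EE^p_{\theta'}(H)=X^{\theta,h,p}(\theta')$.
\item[(iii)] $\EE^p_0(h)$ is a $\frac23$-Lipschitz function of $y_0$.
\item[(iv)] Let $G\in\XX$ run forward on $[\theta,\theta']$ with state $Y\in\mathcal S^2$, let $\tau\ge\theta'$, and put $e=\EE^p_{\theta'}(G)-Y(\theta')$. Then
\[
|\EE^p_\theta(G)-Y(\theta)-\E_\theta e|\le\tfrac23(\E_\theta e^2)^{1/2}.
\]
If $\theta=0$ and $G$ has $y_0=Y(0)$, then also $\E\|H^p-G\|_{\theta'}^2\le C\,\E e^2$.
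\end{itemize}
\end{lemma}

\begin{proof}
By (A1), the first components of $\Gamma^p(G)$ and $\Gamma^p(G')$ differ at time $\theta$ by at most $\sqrt{KT}\,\tn{G-G'}_\theta$. We combine this with \eqref{res}. For (i), take $G=H'$ and $G=0$; continuity follows by dominated convergence and Doob's inequality. For (ii), the right side of \eqref{res} vanishes on the relevant event. For (iii), the constant obtained is $\sqrt{KT}\sqrt T/(1-\kappa)\le\kappa/(1-\kappa)\le2/3$.

For (iv), let $\widehat G=H^{\theta',G,p}$. Then $\Gamma^p(\widehat G)-\widehat G$ equals $S(e,0)$ on $(\theta,\theta']$ and vanishes afterwards. The first component of $\Gamma^p(\widehat G)$ at $\theta$ is $Y(\theta)+\E_\theta e$. By \eqref{lin} and \eqref{res},
\[
\tn{H^{\theta,G,p}-\widehat G}_\theta\le(1-\kappa)^{-1}\sqrt{1+T}\,(\E_\theta e^2)^{1/2}.
\]
The first claim follows since $KT(1+T)\le\kappa^2$. The second follows from \eqref{res} for $\Gamma^p$.
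\end{proof}

By (i), if $p=p'$ on a set of $\mathcal F_\theta$, then $\EE^p_\theta(h)=\EE^{p'}_\theta(h)$ on that set. We call this \emph{locality}. The variable $X^p(\theta)$ in \eqref{value} is in general not local.

We shall evaluate continuation values at pasts chosen separately for each $\omega$. This requires good versions.

\begin{proposition}\label{field}
Let $m$ be finite and let $p$ be a position. There are random fields $L(t,h)$ and $J(t,\zeta,h)$ such that, almost surely, for all $h\in\X$:
\begin{itemize}
\item[(i)] $L(t,\cdot)$ and $J(t,\zeta,\cdot)$ are Lipschitz for $\|\cdot\|_t$, with a constant depending only on $T$;
\item[(ii)] $L(\cdot,h)$ is rcll and continuous outside the jump times of $N$;
\item[(iii)] $J(\cdot,\cdot,h)\in L^2(dt\otimes m)$, and $J(t,\zeta,h)=L(t,h)$ at every atom $(t,\zeta)$ of $N$.
\end{itemize}
For a predictable history $h$, $L(\cdot,h)$ is adapted and $J(\cdot,\cdot,h)$ is predictable. If $h\in\XX$ and $\theta\in\T_0$, then $L(\theta,h)=\EE^p_\theta(h)$ a.s.
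\end{proposition}

\begin{proof}
Fix a deterministic $h$ and $\eps>0$. Put $\theta_0=0$ and
\[
H^j=H^{\theta_j,h,p},\qquad X^j=X^{\theta_j,h,p},\qquad
\theta_{j+1}=\inf\{t:\|H^j-h\|_t\ge\eps\}\wedge T .
\]
Let $\theta_\infty=\lim\theta_j$ and $G=H^{\theta_\infty,h,p}$. Then $\Gamma^{\theta_j,h,p}(G)-G=(\Gamma^p(G)-h)\1_{(\theta_j,\theta_\infty]}$ tends to $0$ in $\XX$. By \eqref{res}, $H^j\to G$, and so
\[
\eps^2\,\P(\theta_{j+1}<T)\le\E\|H^j-h\|^2_{\theta_\infty}\longrightarrow0 .
\]
Thus $\theta_j=T$ for large $j$, almost surely. By Lemma \ref{basic}(i) and (ii), for every $\theta\in\T_0$,
\begin{equation}\label{approx}
|X^j(\theta)-\EE^p_\theta(h)|\le C\eps\quad\text{on }\{\theta_j\le\theta\le\theta_{j+1}\}.
\end{equation}
Let $L^\eps=X^j$ on $[\theta_j,\theta_{j+1})$ and $L^\eps(T)=\xi$. By \eqref{approx} at rational times, the rcll processes $L^{1/n}$ converge uniformly. Their limit $L(\cdot,h)$ satisfies $L(\theta,h)=\EE^p_\theta(h)$. Outside the jump times of $N$, the jumps of $L^\eps$ are at most $2C\eps$, which gives (ii).

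Let $J^\eps(t,\zeta)=X^j(t-)+U^j(t,\zeta)$ on $(\theta_j,\theta_{j+1}]$, where $U^j$ is the last component of $H^j$. At the atoms of $N$, $|J^\eps-L(\cdot,h)|\le C\eps$. By the compensation formula,
\begin{equation}\label{atoms}
\text{a predictable set is $\P\otimes dt\otimes m$-null if and only if it a.s.\ contains no atom.}
\end{equation}
Hence $J^{1/n}$ converges uniformly outside such a set. Since $m$ is finite, its limit satisfies (iii).

Do this for a dense sequence $(h_k)$ in $\X$. On this sequence, (i) holds for $L$ by Lemma \ref{basic}(i). By \eqref{atoms} it holds for $J$ outside a predictable null set, on which we put $J=0$. Extend both fields to $\X$ by continuity. Then $J(t,\zeta,h)=\inf_k[J(t,\zeta,h_k)+C\|h-h_k\|_t]$, and likewise for $L$, which gives the measurability claims. The last claim follows from $|\EE^p_\theta(h)-L(\theta,h_k)|\le C\|h-h_k\|_\theta$.
\end{proof}

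\subsection{Optimal stopping problem for dynamic risk measures}
Fix $\psi\in\mathcal S^2$ and $\sigma\in\T_0$. We write $\tau$ for the position $(\tau,\psi(\tau))$. For the stopping problem we add two hypotheses.
\begin{description}
\item[(A3)] $m(E)<\infty$.
\item[(A4)] $0<\sigma<T$ a.s., and $\P(X^{\sigma,h,T}=\psi\text{ on }[\sigma,T])=0$ for every $h\in\XX$.
\end{description}
Hypothesis (A4) says that, whatever the past, the payoff is not itself the solution after $\sigma$. Its second part holds for every generator if, for instance, $\psi(T-)\ne\psi(T)$ a.s.

Choose $\tau_i\in\T_\sigma$, $i\ge1$, such that the pairs $(\tau_i,\psi(\tau_i))$ are $L^2$-dense among all pairs $(\tau,\psi(\tau))$, $\tau\in\T_\sigma$. Let $L^i,J^i$ be their fields, and set
\[
V^-=\inf_iL^i,\qquad V^+=\sup_iL^i,\qquad J^-=\inf_iJ^i,\qquad J^+=\sup_iJ^i .
\]
By Lemma \ref{basic}(i), almost surely $\sup_{i,t}|L^i(t,h)|<\infty$ for all $h$. For $\theta\le\sigma$ and $h\in\XX$,
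\[
V^-(\theta,h)=\essinf_{\tau\in\T_\sigma}\EE^\tau_\theta(h),\qquad V^+(\theta,h)=\esssup_{\tau\in\T_\sigma}\EE^\tau_\theta(h).
\]
So $V^\pm$ are the extreme values of the stopping problem when the past is held fixed, and $J^\pm$ are the same values just after a jump with mark $\zeta$.

\begin{definition}
A history $h\in\X$ is \emph{admissible} at $\omega$, written $h\in\mathcal A(\omega)$, if $V^-(0,h)\le y_0\le V^+(0,h)$ and, for a.e.\ $t\le\sigma(\omega)$,
\[
V^-(t,h)\le y(t)\le V^+(t,h),\qquad J^-(t,\cdot,h)\le y(t)+u(t,\cdot)\le J^+(t,\cdot,h)\quad m\text{-a.e.}
\]
\end{definition}

Let $\mathcal R(\omega)$ be the closure of $\{(H^{\tau_i},X^{\tau_i}(\sigma))(\omega):i\ge1\}$ in $\X\times\R$ for the seminorm $\|h\|_{\sigma(\omega)}+|x|$. By Lemma \ref{basic}(i), $(H^\tau,X^\tau(\sigma))\in\mathcal R$ a.s.\ for every $\tau\in\T_\sigma$. Thus $\mathcal R$ is the closed set of attainable pasts and present values. Up to a null set, it does not depend on the sequence $(\tau_i)$.

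\begin{theorem}\label{main}
Assume {\rm(A1)--(A4)}. Almost surely,
\begin{equation}\label{support}
\mathcal R=\{(h,x):\ h\in\mathcal A,\ V^-(\sigma,h)\le x\le V^+(\sigma,h)\},
\end{equation}
and every $z\in L^2(0,T;\R^d)$ is the third component of an admissible history. The minimal risk is
\begin{equation}\label{formula}
v(\sigma)=-\sup_{h\in\mathcal A}V^+(\sigma,h).
\end{equation}
\end{theorem}

The proof is given in Section 4.

\section{Forward equations with jumps and delayed generator}
We show here that a countable family of adapted forward solutions can imitate, for almost every $\omega$, a past that solves no equation. We start with a deterministic lemma.

\begin{lemma}\label{volterra}
Let $\Psi:\X\to\X$ satisfy $|\Psi(h)(s)-\Psi(h')(s)|\le C\|h-h'\|_s$ for a.e.\ $s$. Suppose that the $y_0$-component of $\Psi(h)$ is a $\frac23$-Lipschitz function of $y_0$. Then the iterates of $\Psi$ converge to its unique fixed point $h^\circ$, and
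\[
\|h^\circ-h\|_t\le C'\|\Psi(h)-h\|_t\qquad\text{for all $h$ and $t$,}
\]
where $C'$ depends only on $C$ and $T$.
\end{lemma}

\begin{proof}
For the seminorm $(Ty_0^2+\int_0^te^{-\beta s}|h(s)|^2ds)^{1/2}$, the map $\Psi$ has Lipschitz constant at most $(4/9+C^2/\beta)^{1/2}$. This is less than $1$ for large $\beta$.
\end{proof}

In particular, given $y_0$, $\tau\in\T_0$ and square integrable predictable $(Z,U)$ vanishing after $\tau$, equation \eqref{fwd} stopped at $\tau$ has a unique solution in $\XX$ with $Y(0)=y_0$. By uniqueness for \eqref{bsde}, this solution is $H^{(\tau,Y(\tau))}$.

Fix a Borel set $E_0$ with $m(E_0)<\infty$, and a map $\pi(t,\zeta,h;x)$ of one of two kinds. Either $\pi(t,\zeta,h;x)=x$, or (A3) holds, $E_0=E$, and $\pi=\pi_n$ is the point of
\[
\big[\min_{i\le n}J^i(t,\zeta,h),\ \max_{i\le n}J^i(t,\zeta,h)\big]
\]
nearest to $x$. Let $\mathcal W$ be a countable set of bounded Borel functions on $[0,T]\times E_0$ that is dense in $L^2$. We take it stable under maxima, and under overwriting by a rational constant on a time interval with rational endpoints.

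A \emph{control} is a triple $c=(y_0,z,w)$, where $y_0$ is rational, $z$ is a step function with rational values and break points, and $w\in\mathcal W$. There are countably many controls. We look for $H^c=(Y^c,z,U^c)$ running forward on $[0,T]$, with $Y^c(0)=y_0$ and
\begin{equation}\label{feedback}
U^c(t,\zeta)=\1_{E_0}(\zeta)\big[\pi(t,\zeta,H^c;w(t,\zeta))-Y^c(t-)\big].
\end{equation}
Thus $w$ prescribes where $Y^c$ lands after a jump.

\begin{proposition}\label{steer}
Each control defines a unique predictable history $H^c$. Moreover, the following holds for almost every $\omega$. Let $t\in(0,T]$, let $(t_k,\zeta_k)$ be the atoms of $N$ in $[0,t]\times E_0$, and let $h\in\X$ satisfy on $[0,t]$:
\begin{itemize}
\item[(a)] $y$ is rcll, $y(0)=y_0$, and $y$ is continuous except at the $t_k$;
\item[(b)] $u=0$ outside $E_0$, the map $\pi(s,\zeta,h;\cdot)$ fixes $y(s)+u(s,\zeta)$ for a.e.\ $(s,\zeta)\in[0,t]\times E_0$, and $\pi(t_k,\zeta_k,h;\cdot)$ fixes $y(t_k)$.
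\end{itemize}
Then there are controls $c_j$ with $\|H^{c_j}-h\|_t+\sup_{s\le t}|Y^{c_j}(s)-y(s)|\to0$. Their last components may be any $w_j\in\mathcal W$ such that $w_j\to y+u$ in $L^2([0,t]\times E_0)$ and $w_j(t_k,\zeta_k)\to y(t_k)$ for each $k$.
\end{proposition}

\begin{proof}
Fix $\omega$. Consider arbitrary inputs $(y_0,z,w,g)$, where the continuous function $g$, with $g(0)=0$, takes the place of $\int z\,dW$. Given $h\in\X$, define $Y$ by $Y(0)=y_0$, by $Y(s)=\pi(s,\zeta,h;w(s,\zeta))$ at each atom $(s,\zeta)$ with $\zeta\in E_0$, and between these atoms by the linear equation
\[
dY=dg-\Big[f(s,h)+\int_{E_0}\big(\pi(s,\zeta,h;w(s,\zeta))-Y\big)\,m(d\zeta)\Big]ds .
\]
Define $U$ as in \eqref{feedback}, with $h$ and $Y$ in place of $H^c$ and $Y^c$, and put $\Psi(h)=(y_0,Y,z,U)$. If $\delta$ denotes differences between two sets of data, then
\begin{equation}\label{stab}
\sup_{s\le t}|\delta Y(s)|\le C\Big(\|\delta h\|_t+|\delta y_0|+\sup_{s\le t}|\delta g(s)|+\|\delta w\|_{L^2([0,t]\times E_0)}+\max_k|\delta w(t_k,\zeta_k)|\Big).
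\end{equation}
So Lemma \ref{volterra} applies. For a control, with $g=\int z\,dW$, the iterates from $0$ are predictable and the fixed point is $H^c$.

Now let $h$ satisfy (a) and (b). Take $w=y+u$, reset to $y(t_k)$ at the times $t_k$, and
\[
g(s)=y(s)-y_0-\sum_{t_k\le s}\Delta y(t_k)+\int_0^s\Big(f(r,h)+\int_{E_0}u(r,\zeta)\,m(d\zeta)\Big)dr,\qquad s\le t .
\]
For these inputs $\|\Psi(h)-h\|_t=0$. By Lemma \ref{volterra} and \eqref{stab}, it suffices to approximate the inputs by those of controls. Suitable $w_j$ exist: approximate in $L^2$, then overwrite on short intervals around the finitely many $t_k$.

It remains to find step functions $z_j\to z$ in $L^2$ with $\int z_j\,dW\to g$ uniformly. Take a step function $z'$ close to $z$, put $g'=g-\int z'dW$, and let $\eta>0$. Cut the time interval at rational points into pieces on which $g'$ oscillates by less than $\eta$. Consider one piece, and let $a$ be the increment of $g'$ on it. The path $W^1$ has infinite variation there, so some rational subdivision has
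\[
\Lambda:=\sum|\Delta W^1|\ge1+2\sup_{[0,T]}|W^1| .
\]
On each interval of this subdivision put $z''=(a/\Lambda)\,\mathrm{sign}(\Delta W^1)\,(1,0,\dots,0)$. Then $|z''|\le\eta$. Over the piece, $\int z''dW$ has increment $a$ and stays within $2\eta$ of its initial value. Hence $\int(z'+z'')\,dW$ is uniformly within $3\eta$ of $g$. Rounding the finitely many values to rationals completes the proof.
\end{proof}

\section{Optimal stopping problem for delayed risk measures}
In this section (A1)--(A4) are in force.

\subsection{Attainable pasts and value function}
We first show that the continuation values are dense in an interval, and that this interval never collapses before $\sigma$.

\begin{lemma}\label{ivt}
Let $\theta\in\T_0$, $\sigma'\in\T_\theta$ and $h\in\XX$. Let $\eta$ be $\mathcal F_\theta$-measurable and lie between the essential infimum and supremum of $\{\EE^\tau_\theta(h):\tau\in\T_{\sigma'}\}$. Then $\eta$ belongs to the $L^2$-closure of this family.
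\end{lemma}

\begin{proof}
By Lemma \ref{basic}(i), the family is dominated in $L^2$. By locality it is a lattice, so both of its essential bounds are $L^2$-limits of its members. Since $\psi$ is right continuous, replacing $\tau$ by $(\tau\vee(\theta+\eps))\wedge T$ has a vanishing effect as $\eps\to0$. It is therefore enough to attain $\eta$ when
\[
\EE^{\tau^-}_\theta(h)\le\eta\le\EE^{\tau^+}_\theta(h),\qquad \tau^\pm\in\T_{\sigma'},\quad\tau^\pm\ge(\theta+\eps)\wedge T .
\]
Let $\gamma$ be a function of $W(\theta+\eps)-W(\theta)$ that is uniform on $(0,1)$. For an $\mathcal F_\theta$-measurable $\lambda\in[0,1]$, let $\tau(\lambda)$ equal $\tau^+$ on $\{\gamma\le\lambda\}$ and $\tau^-$ elsewhere. Then $\tau(\lambda)\in\T_{\sigma'}$. Since $\P(\gamma=\lambda)=0$, the map $\Phi(\lambda)=\EE^{\tau(\lambda)}_\theta(h)$ sends a.s.\ convergent sequences to $L^2$-convergent ones.

The set of $\lambda$ with $\Phi(\lambda)\le\eta$ a.s.\ contains $0$ and is stable under maxima and increasing limits. So it has a largest element $\lambda^*$. On $\{\lambda^*=1\}$ we have $\Phi(\lambda^*)\ge\eta$ by assumption. On $\{\lambda^*<1\}$, locality and maximality give $\Phi((\lambda^*+1/k)\wedge1)>\eta$ for all $k$. Hence $\Phi(\lambda^*)=\eta$.
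\end{proof}

\begin{lemma}\label{nd}
Let $h$ be a predictable history. Almost surely, for every $t\in[0,\sigma]$, the numbers $L^i(t,h)$, $i\ge1$, are not all equal. The same is true of the $L^i(t-,h)$ for $t\in(0,\sigma]$.
\end{lemma}

\begin{proof}
By localization we may assume $h\in\XX$. Let $\theta\le\sigma$ be a stopping time, and suppose that $A=\{V^-(\theta,h)=V^+(\theta,h)\}$ is not null. Put $H=H^{\theta,h,T}$, $X=X^{\theta,h,T}$, and
\[
\theta'=\inf\{t\ge\sigma:|\psi(t)-X(t)|>\eps\}\wedge T,\qquad B^\pm=\{\pm(\psi-X)(\theta')\ge\eps\}.
\]
By (A4) and Lemma \ref{basic}(ii), $\P(B^+\cup B^-)\to1$ as $\eps\to0$. So for some $\eps$ and one of the signs, $q:=\P(B^\pm|\mathcal F_\theta)>4/9$ on a non-null subset of $A$.

The variable $X(\theta')\pm\eps\1_{B^\pm}$ lies between $\EE^T_{\theta'}(H)=X(\theta')$ and $\EE^{\theta'}_{\theta'}(H)=\psi(\theta')$. By Lemma \ref{ivt} it is the $L^2$-limit of $\EE^{\tau^n}_{\theta'}(H)$ for some $\tau^n\in\T_{\theta'}$. On $A$ we have $\EE^{\tau^n}_\theta(H)=X(\theta)$. Lemma \ref{basic}(iv) then gives, in the limit, $\eps q\le\frac23\eps\sqrt q$ on $A$. This means $q\le4/9$, a contradiction.

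The first claim now follows from the optional section theorem. The second follows from the predictable section theorem, because $N$, and hence each $L^i(\cdot,h)$, a.s.\ does not jump at a predictable time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $I_n(t,h)=[\min_{i\le n}L^i(t,h),\max_{i\le n}L^i(t,h)]$.

\emph{Step 1: attainable pasts are admissible.} By Lemma \ref{basic}(ii) and right continuity, $X^{\tau_i}(t)=L^i(t,H^{\tau_i})$ for all $t$, almost surely. Hence
\[
X^{\tau_i}(t-)+U^{\tau_i}(t,\zeta)=J^i(t,\zeta,H^{\tau_i})
\]
at every atom, and so almost everywhere by \eqref{atoms}. Thus $(H^{\tau_i},X^{\tau_i}(\sigma))$ belongs to the right side of \eqref{support}. That set is closed by Proposition \ref{field}(i), so it contains $\mathcal R$.

\emph{Step 2: forward solutions that stay inside $I_n$ are attainable.} Fix $n$, take $\pi=\pi_n$, and let $c$ be a control. Write $H=H^c$ and $Y=Y^c$. We claim that $(H,Y(\sigma))\in\mathcal R$ a.s.\ on the event
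\begin{equation}\label{inside}
\{Y(t)\in\operatorname{int}I_n(t,H)\text{ for all }t\le\sigma\}.
\end{equation}
The condition at $t=0$ is deterministic, and we may assume it. For $k\ge1$ let
\[
\theta=\inf\{t:Y(t)\notin\operatorname{int}I_n(t,H)\ \text{ or }\ \|H\|_t\ge k\}\wedge\sigma .
\]
Then $Y(\theta)\in I_n(\theta,H)$. Indeed, this follows from \eqref{feedback} and Proposition \ref{field}(iii) if $N$ jumps at $\theta$, and from continuity otherwise.

The history $H$, cut off after $\theta$, belongs to $\XX$. Lemma \ref{ivt} provides $\tau^j\in\T_\sigma$ with $\EE^{\tau^j}_\theta(H)\to Y(\theta)$ in $L^2$. By Lemma \ref{basic}(iv), $\|H^{\tau^j}-H\|_\theta\to0$ in $L^2$. Consequently $X^{\tau^j}(\theta)=\EE^{\tau^j}_\theta(H^{\tau^j})\to Y(\theta)$ in $L^2$. Passing to a subsequence gives $(H,Y(\sigma))\in\mathcal R$ a.s.\ on $\{\theta=\sigma\}$. Letting $k\to\infty$ proves the claim. One null set serves for all $n$ and $c$.

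\emph{Step 3: a countable family of attainable pasts.} Take $n\ge1$, a rational $\eps\in(0,1)$, a polynomial $\bar y$ with rational coefficients, a rational step function $\bar z$, and $\bar w\in\mathcal W$. Let $\Pi_I$ denote projection on an interval $I$. Define $\Psi(h)=(\tilde y(0),\tilde y,\bar z,\tilde u)$ by
\begin{align*}
\tilde y(t)&=(1-\eps)\,\Pi_{I_n(t,h)}\bar y(t)+\eps\sum_{i\ge1}2^{-i}L^i(t,h),\\
\tilde u(t,\zeta)&=\pi_n(t,\zeta,h;\bar w(t,\zeta))-\tilde y(t-).
\end{align*}
By Proposition \ref{field}, Lemma \ref{basic}(iii) and (A3), Lemma \ref{volterra} applies with constants independent of these choices. Its fixed point $h$ is a predictable history. The corresponding path $y$ is rcll and jumps only when $N$ does, because the series converges uniformly.

The number $y(t)$ is an average of the $L^i(t,h)$ in which every weight is positive. By Lemma \ref{nd}, it lies strictly between their infimum and supremum for all $t\le\sigma$, and the same holds for left limits. Each strict inequality is witnessed by one index $i$ and persists, with a margin, on a one-sided neighbourhood of $t$. By compactness there is a random $n'\ge n$ such that, on $[0,\sigma]$, $y(t)$ stays inside $I_{n'}(t,h)$ at a distance from its endpoints that is bounded below.

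Apply Proposition \ref{steer} with $\pi_{n'}$ and $t=\sigma(\omega)$. For large $j$, the control $c_j$ satisfies \eqref{inside} at $\omega$, with $n'$ in place of $n$. By Step 2 and the closedness of $\mathcal R$, we get $(h,y(\sigma))\in\mathcal R$. Again one null set serves for all choices.

\emph{Step 4: this family is dense.} Fix $\omega$ outside these null sets, and let $(h^*,x^*)$ belong to the right side of \eqref{support}. Let $n\to\infty$ and $\eps\to0$. Choose $\bar y\to y^*$, $\bar z\to z^*$ and $\bar w\to y^*+u^*$ in $L^2$, with $\bar y(0)\to y_0^*$ and $\bar y(\sigma)\to x^*$. This is possible because $\sigma>0$.

For a.e.\ $t\le\sigma$, the distance from $y^*(t)$ to $I_n(t,h^*)$ decreases to $0$, and it is at most $|y^*(t)-L^1(t,h^*)|$. The same argument applies to $y^*+u^*$ and the $J^i$, to $y_0^*$, and to $x^*$. By dominated convergence, $\|\Psi(h^*)-h^*\|_\sigma\to0$. By Lemma \ref{volterra}, the fixed points satisfy $\|h-h^*\|_\sigma\to0$, and then $y(\sigma)\to x^*$. This proves \eqref{support}.

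Since $-v(\sigma)=\sup_iX^{\tau_i}(\sigma)$ is the supremum of $x$ over $\mathcal R$, formula \eqref{formula} follows. Finally, for any $z$, Lemma \ref{volterra} solves the system $y_0=L^1(0,h)$, $y=L^1(\cdot,h)$, $y+u=J^1(\cdot,\cdot,h)$, and its solution is admissible.
\end{proof}

\subsection{Delay in $Z$ and delay in $U$}

\begin{corollary}\label{infinite}
Assume {\rm(A1)--(A4)}.
\begin{itemize}
\item[(i)] Suppose $f(t,h)$ depends on $(y_0,y,u)$ only through $(y(t),u(t,\cdot))$. Then $V^+(\sigma,h)$ depends only on $z$, and $v(\sigma)=-\sup_{z\in L^2}V^+(\sigma,z)$ a.s.
\item[(ii)] Suppose $f(t,h)=F(t,z(t),u(t,\cdot))+\int_{-T}^0k\cdot z(t+r)\,\alpha(dr)$, where $k\in\R^d\setminus\{0\}$ and $\alpha$ is a probability measure with $\alpha((-T,0))>0$. Then $v(\sigma)=-\infty$ a.s.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), the equation restarted at $\sigma$ involves the past only through $z$. So $V^+(\sigma,h)=V^+(\sigma,(0,0,z,0))$ a.s.\ for each $h$, and then for all $h$ by continuity. Now apply Theorem \ref{main}.

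In (ii), the past adds an $\mathcal F_\sigma$-measurable term to the driver after $\sigma$. This term shifts $X$ and leaves $(Z,U)$ unchanged. By Fubini's theorem,
\[
V^+(\sigma,h)\ge\EE^T_\sigma(h)=\EE^T_\sigma(0)+\int_0^\sigma k\cdot z(s)\,\alpha([s-T,s-\sigma])\,ds .
\]
The weight has a positive integral because $0<\sigma<T$ and $\alpha((-T,0))>0$. Take $z\equiv nk$ and let $n\to\infty$.
\end{proof}

For instance, take $d=1$, $m=0$, the generator $f(t,h)=k\int_0^tz(s)\,ds$ of \cite{DI1} with a small $k\ne0$, and $\psi(t)=t^2$. Then $X^{\sigma,h,T}$ is affine on $[\sigma,T]$, so (A4) holds whenever $0<\sigma<T$. The constant $T^2$ solves the reflected BSDE, and yet $v(\sigma)=-\infty$ almost surely.

With a delay in $U$, the constraints defining $\mathcal A$ can be active and give a finite value.

\begin{example}
Let $m$ be a unit point mass, $T=2$, $\sigma=1$, and
\[
\psi(t)=(t-1)^+,\qquad f(t,h)=k\,u(t-1)^+,\qquad 0<k\le1/10 .
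\]
Hypotheses (A1)--(A3) hold with $K=k^2$, and (A4) holds because $X^{\sigma,h,T}\ge1$ on $[1,2]$. The constant $1$ solves the reflected BSDE. We claim that
\[
v(1)=-e^k\quad\text{a.s.}
\]
Let $t\le1$ and $\tau\in\T_1$. Write $X=X^{t,h,\tau}$, and let $U$ be the last component of $H^{t,h,\tau}$. Then
\[
0\le X(1)=\E_1\Big[\tau-1+k\int_0^{\tau-1}U^+ds\Big]\le1+k\int_0^1U^+ds .
\]
On $[t,1]$, $X$ is a martingale. The process $X-k\int_0^\cdot U^+ds$ is a martingale there under the measure that gives $N$ the intensity $1+k\1_{\{U>0\}}$. Hence
\[
0\le X(t)\le a(t):=1+k\int_0^tu^+ds ,
\]
and the bounds are attained by $\tau=1$ and $\tau=2$. So $V^-=J^-=0$ and $V^+=J^+=a$, a.e.\ on $[0,1]$. Admissibility means $0\le y_0\le1$, $0\le y\le a$ and $0\le y+u\le a$. It forces $a'\le ka$, with equality for $y=0$ and $u(t)=e^{kt}$. The claim follows from \eqref{formula}.

On the other hand, $\E X^\tau(1)=X^\tau(0)\le1$ for every $\tau\in\T_1$. So no stopping time is optimal, or even almost surely $\eps$-optimal for $\eps<e^k-1$.
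\end{example}

\section{Comparison principle for BSDEs with jumps and delayed generator}
In this section only (A1) and (A2) are assumed, and $m$ is $\sigma$-finite.

\begin{definition}
The generator is \emph{monotone} if $X^{(\tau,\xi)}\ge X^{(\tau,\xi')}$ on $[0,T]$ for every $\tau\in\T_0$ and all $\xi\ge\xi'$ in $L^2(\mathcal F_\tau)$. For histories, we write $h\succeq h'$ if $y_0\ge y_0'$ and, almost everywhere, $y\ge y'$ and $y+u\ge y'+u'$.
\end{definition}

The relation $h\succeq h'$ imposes nothing on $z$ and $z'$.

\begin{theorem}\label{comp}
Assume {\rm(A1)} and {\rm(A2)}. The generator is monotone if and only if, almost surely, for all $h\succeq h'$ and for a.e.\ $t$ such that $y(t)=y'(t)$ and $z(t)=z'(t)$,
\begin{equation}\label{Q}
f(t,h)-f(t,h')+\int_E(u-u')(t,\zeta)\,m(d\zeta)\ge0 .
\end{equation}
\end{theorem}

At such times $u\ge u'$, so the integral is well defined in $[0,\infty]$. For undelayed generators, \eqref{Q} is a form of the usual lower bound $-1$ on the jump coefficient; see \cite{Ro,QS}.

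\begin{proof}
\emph{Sufficiency.} Let $H,H'$ be the solutions for $\xi\ge\xi'$. Put $\delta=X'-X$, $\delta Z=Z'-Z$, $\delta U=U'-U$ and $D=\{\delta_->0\}\subset[0,\tau]$. Define
\[
\widehat U=(\delta_-+\delta U)^+-\delta_-^+,\qquad R=\widehat U-\1_D\,\delta U\ge0,\qquad
\widetilde H=H+(\delta^+,\1_D\,\delta Z,\widehat U).
\]
The level of $\widetilde H$ is $X\vee X'$, and its post-jump level is $(X_-+U)\vee(X'_-+U')$. So $\widetilde H\succeq H'$. On $D$, the $y$- and $z$-components of $\widetilde H$ and $H'$ agree, and their $u$-components differ by $R$. By \eqref{Q},
\[
f(t,\widetilde H)-f(t,H')+\int_ER\,dm\ge0\quad\text{a.e.\ on }D .
\]
The Tanaka--Meyer formula, with $\Lambda$ the local time of $\delta$ at $0$, gives
\[
d\delta^+=\Big[\1_D\big(f(t,H)-f(t,H')\big)+\int_ER\,dm\Big]dt+\tfrac12\,d\Lambda+\1_D\,\delta Z\,dW+\int_E\widehat U\,d\tilde N .
\]
Here the nonnegative jump sum $\int\!\!\int R\,dN$ could be compensated because the other terms show it to be integrable. The bracket is at least $-\varphi$, where $\varphi=|f(\cdot,\widetilde H)-f(\cdot,H)|$. Since $\delta^+(T)=0$, we get $\delta^+(t)\le\E_t\int_t^T\varphi\,ds$. It\^o's formula for $(\delta^+)^2$ then yields
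\[
\E\int_0^T\Big(\1_D|\delta Z|^2+\int_E\widehat U^2dm\Big)dt\le2\,\E\int_0^T\delta^+\varphi\,dt\le\E\Big(\int_0^T\varphi\,dt\Big)^2 .
\]
Altogether $\tn{\widetilde H-H}_0^2\le(T+2T^2)\,\E\int_0^T\varphi^2dt\le\kappa^2\tn{\widetilde H-H}_0^2$. Hence $\delta^+=0$.

\emph{Necessity.} It suffices to prove \eqref{Q}, $\P\otimes dt$-a.e., for one fixed pair $h\succeq h'$ with $u,u'$ vanishing outside a set $E_0$ of finite measure. Indeed, for such pairs the integral of the left side of \eqref{Q} over a set $D\subset\{y=y',z=z'\}$ is continuous in $(h,h',\1_D)$, and these triples form a separable metric space. A general pair is approximated by replacing $u,u'$ with $u\1_{E_0},u'\1_{E_0}$, which preserves $\succeq$, and letting $E_0\uparrow E$.

Fix such a pair. Let $t\in(0,T)$ be a Lebesgue point, in the mean square sense, of $h$, $h'$ and of the $L^2(\Omega)$-valued maps $f(\cdot,h)$, $f(\cdot,h')$. Assume that $y(t)=y'(t)$, $z(t)=z'(t)$ and $b:=(u-u')(t,\cdot)\ge0$. Suppose that
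\[
g:=f(t,h)-f(t,h')+\int_Eb\,dm
\]
is negative with positive probability. Write $I=(t,t+\eps]$, with $t+\eps<T$. By Egorov's theorem, there are $\eta>0$, a non-null set $A\in\mathcal F_t$ and a sequence $\eps\to0$ such that, on $A$, we have $g\le-\eta$, the variables $f(t,h)$ and $f(t,h')$ are bounded, and
\[
\E_t\int_I\big(|f(s,h)-f(t,h)|^2+|f(s,h')-f(t,h')|^2\big)ds=o(\eps)\quad\text{uniformly.}
\]

\emph{Step 1: two ordered forward solutions with pasts close to $h$ and $h'$.} Take $\pi(t,\zeta,h;x)=x$. Consider controls $c,c'$ whose initial values are strictly ordered and with $w\ge w'$. Write $G=H^c$ and $G'=H^{c'}$, with states $Y,Y'$, so that $Y(0)>Y'(0)$. For $k\ge1$ put
\[
\theta=\inf\{s:Y(s)\le Y'(s)\ \text{ or }\ \|G\|_s+\|G'\|_s\ge k\}\wedge t .
\]
Jumps land at $w\ge w'$, so $Y(\theta)\ge Y'(\theta)$. Let $A'\in\mathcal F_\theta$ be the subset of $A\cap\{\theta=t\}$ on which
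\[
\|G-h\|_t+\|G'-h'\|_t+|Y(t)-y(t)|+|Y'(t)-y(t)|\le\eps^2 .
\]
We claim that $A'$ is non-null for some $(c,c',k)$.

Choose continuous functions $\hat y>\hat y'$ on $[0,t]$ that are close to $y,y'$ in $L^2$, close to $y_0,y_0'$ at time $0$, and both close to $y(t)$ at time $t$. Apply Proposition \ref{steer} to $(\hat y(0),\hat y,z,\1_{E_0}(y+u-\hat y))$ and to its primed analogue. The limits of $w_j$ and $w_j'$ are ordered, so we may replace $w_j$ by $w_j\vee w_j'$. For large $j$, uniform convergence gives $Y>Y'$ on $[0,t]$. So the countably many sets $A'$ cover $A$ up to a null set, and the claim follows. Fix such $c,c',k$.

\emph{Step 2: the two positions.} Let $\tau=t+\eps$ on $A'$ and $\tau=\theta$ elsewhere. Continue $G'$ on $(\theta,\tau]$ by \eqref{fwd}, with the constant integrands $z(t)$ and $u'(t,\cdot)$, and stop it at $\tau$. The result is $H'=H^{(\tau,\xi')}$, with first component $X'$ and $\xi'=X'(\tau)$.

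Let $B=\{W^1(t+\eps/2)>W^1(t)\}$. For an $\mathcal F_t$-measurable $\lambda\in[0,\eps^{2/3}]$, set
\[
\xi=\xi'+\int_I\!\int_Eb\,dN+\lambda\1_B\ \text{ on }A',\qquad \xi=Y(\theta)\ \text{ elsewhere.}
\]
Then $\xi\ge\xi'$. Put $H=H^{\theta,G,(\tau,\xi)}$ and $X=X^{\theta,G,(\tau,\xi)}$. Outside $A'$ we have $X(\theta)=Y(\theta)$.

\emph{Step 3: a short-time expansion.} We work on $A'$. Write $|\cdot|_2=(\E_t|\cdot|^2)^{1/2}$, and put
\[
r=\big|\,\|H-h\|_{t+\eps}\big|_2,\qquad r'=\big|\,\|H'-h'\|_{t+\eps}\big|_2 .
\]
All error terms below are uniform in $\omega$, $\lambda$ and the controls. For $s\in I$, equation \eqref{fwd} gives $|X'(s)-y(t)|_2\le O(\sqrt\eps)(1+r')$. Since $t$ is a Lebesgue point of $h'$, it follows that $r'\le o(\sqrt\eps)+O(\eps)r'$. So $r'=o(\sqrt\eps)$.

On $I$ write $f(s,H)-f(s,H')=f(t,h)-f(t,h')+\varphi(s)$. By (A1),
\[
\big|\,\|\varphi\|_{L^2(I)}\big|_2\le o(\sqrt\eps)+\sqrt K\,r .
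\]
By linearity of $S$, on $I$ we have
\begin{equation}\label{expand}
H-H'=\Big(\int_t^\cdot\!\!\int_Eb\,dN+(t+\eps-\cdot)\,g,\ 0,\ b\Big)+S(\lambda\1_B,\varphi\1_I).
\end{equation}
In the conditional $L^2$ norm on $I$, the first term is within $o(\sqrt\eps)$ of $h-h'$. By \eqref{lin} on an interval of length $\eps$, the second has norm at most $O(\eps^{2/3})+O(\sqrt\eps)\,r$. Hence $r\le o(\sqrt\eps)+O(\sqrt\eps)\,r$, and so $r=o(\sqrt\eps)$. Therefore, for $t\le s\le t+\eps$,
\begin{equation}\label{gap}
X(s)-X'(s)=\int_t^s\!\!\int_Eb\,dN+(t+\eps-s)\,g+\lambda\,\P(B|\mathcal F_s)+e(s),\qquad|e(s)|_2=o(\eps).
\end{equation}

\emph{Step 4: conclusion.} Take $\eps$ small. At $s=t$, the right side of \eqref{gap} is $\eps g+\lambda/2+o(\eps)$. It is negative for $\lambda=0$ and exceeds $\eps^2$ for $\lambda=\eps^{2/3}$, whereas $0\le Y(t)-X'(t)\le\eps^2$. By Lemma \ref{basic}(i), $X(t)$ has a version that is Lipschitz in $\lambda$. The smallest $\lambda$ for which $X(t)=Y(t)$ on $A'$ is therefore well defined and $\mathcal F_t$-measurable. With this choice $X(\theta)=Y(\theta)$ a.s., so $H$ solves \eqref{bsde} on all of $[0,T]$. That is, $H=H^{(\tau,\xi)}$.

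Now take $s=t+\eps/2$. With conditional probability at least $1/3$, the event $B$ fails and $N$ has no atom in $(t,s]\times E_0$. On that event, \eqref{gap} gives $X(s)-X'(s)\le-\eta\eps/2+e(s)$. By Chebyshev's inequality, $X(s)<X'(s)$ with positive probability. Since $\xi\ge\xi'$, the generator is not monotone.
\end{proof}

Generators that do not depend on $(y_0,y)$ induce cash-additive risk measures. For them, monotonicity excludes all memory.

\begin{corollary}\label{rigid}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[(i)] Let $0<r<T$, $a\in\R$, $k\in\R^d$ and $c\in L^2(m)$. The generator
\[
a\,y(t-r)+k\cdot z(t-r)+\int_Ec(\zeta)\,u(t-r,\zeta)\,m(d\zeta)
\]
is monotone if and only if $k=0$, $c\ge0$ and $\int_Ec\,dm\le a$.
\item[(ii)] If $f$ is monotone and does not depend on $(y_0,y)$, then it has no delay: $f(t,h)=F(t,z(t),u(t,\cdot))$ a.e., with $F(t,\cdot)$ Lipschitz.
\item[(iii)] Suppose that $v(\sigma)=-Y(\sigma)$ for all $\psi\in\mathcal S^2$, all $\sigma\in\T_0$ and every solution $Y$ of the reflected BSDE with generator $f$, lower obstacle $\psi$ and terminal value $\psi(T)$. Then $f$ is monotone. In particular, if $f$ does not depend on $(y_0,y)$, it has no delay.
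\end{itemize}
\end{corollary}

\begin{proof}
(i) If $\delta y\ge0$ and $\delta y+\delta u\ge0$, the stated conditions give $a\,\delta y+\int c\,\delta u\,dm\ge0$, and \eqref{Q} follows. Conversely, let $h-h'$ equal a constant $(\delta y,\delta z,\delta u)$ on $(0,r)$ and vanish elsewhere, and test \eqref{Q} just after time $r$. The choices $(0,\delta z,0)$, $(0,0,\1_{E_0})$ and $(1,0,-\1_{E_0})$, with $m(E_0)<\infty$, give the three conditions.

(ii) Let $(z,u)=(z',u')$ on a set of times $D$, and assume first that $|u-u'|\le M$. Choose $y=M\1_{D^c}$, $y'=0$ and $y_0=y_0'$. Then $h\succeq h'$, so $f(\cdot,h)\ge f(\cdot,h')$ a.e.\ on $D$. By symmetry equality holds, and by truncation and (A1) it holds without the bound $M$.

For $\chi$ in a countable dense subset of $\R^d\times L^2(m)$, let $F(t,\chi)$ be the value of $f$ on the history with $(z,u)\equiv\chi$. Applying (A1) to $\chi\1_D+\chi'\1_{D^c}$ and $\chi'$, for all $D$, shows that $F(t,\cdot)$ is $\sqrt K$-Lipschitz for a.e.\ $t$. Extend it by continuity. The claimed identity holds for simple histories, and then for all histories by density.

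(iii) Let $\tau<T$ and $\xi\ge\xi'$. Continue $X^{(\tau,\xi)}$ after $\tau$ by \eqref{fwd} with $Z=0$ and $U=0$, and call the result $Y$. Put $\psi=Y-(\xi-\xi')\1_{[\tau,T)}$. Then $Y$ solves the BSDE reflected on $\psi$, with no reflection term, and $\psi(\tau)=\xi'$. For $\sigma=t\wedge\tau$ we get
\[
X^{(\tau,\xi)}(\sigma)=Y(\sigma)=-v(\sigma)\ge X^{(\tau,\xi')}(\sigma).
\]
So comparison holds at all horizons $\tau<T$. The proof of necessity in Theorem \ref{comp} uses only such horizons. Hence \eqref{Q} holds and $f$ is monotone.
\end{proof}

\begin{remark}
The proofs of both theorems use the presence of a Brownian motion, even when the data do not involve it. We do not know whether Theorem \ref{main} holds for infinite $m$. Theorem \ref{comp} concerns all stopping-time horizons, as the stopping problem requires; we make no claim of necessity for a single deterministic horizon.
\end{remark}

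\begin{thebibliography}{99}
\bibitem{ADEH} P. Artzner, F. Delbaen, J.-M. Eber and D. Heath, Coherent measures of risk, \emph{Math. Finance} 9 (1999), 203--228.
\bibitem{BCHMP} P. Briand, F. Coquet, Y. Hu, J. M\'emin and S. Peng, A converse comparison theorem for BSDEs and related properties of $g$-expectation, \emph{Electron. Commun. Probab.} 5 (2000), 101--117.
\bibitem{CK} R. Cont and A. Kalinin, On the support of solutions of stochastic differential equations with path-dependent coefficients, arXiv:1806.08988.
\bibitem{De} \L. Delong, BSDEs with time-delayed generators of a moving average type with applications to non-monotone preferences, arXiv:1008.3722.
\bibitem{DI1} \L. Delong and P. Imkeller, Backward stochastic differential equations with time delayed generators -- results and counterexamples, \emph{Ann. Appl. Probab.} 20 (2010), 1512--1536.
\bibitem{DI2} \L. Delong and P. Imkeller, On Malliavin's differentiability of BSDEs with time delayed generators driven by Brownian motions and Poisson random measures, \emph{Stochastic Process. Appl.} 120 (2010), 1748--1775.
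\bibitem{HW} X. Huang and F.-Y. Wang, Order-preservation for multidimensional stochastic functional differential equations with jumps, arXiv:1305.0991.
\bibitem{LT} P. Luo and L. Tangpi, BSDEs on finite and infinite horizon with time-delayed generators, arXiv:1509.01991.
\bibitem{Pr} P. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2004.
\bibitem{QS} M.-C. Quenez and A. Sulem, Reflected BSDEs and robust optimal stopping for dynamic risk measures with jumps, \emph{Stochastic Process. Appl.} 124 (2014), 3031--3054.
\bibitem{RG} E. Rosazza Gianin, Risk measures via $g$-expectations, \emph{Insurance Math. Econom.} 39 (2006), 19--34.
\bibitem{Ro} M. Royer, Backward stochastic differential equations with jumps and related non-linear expectations, \emph{Stochastic Process. Appl.} 116 (2006), 1358--1376.
\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, On the support of diffusion processes with applications to the strong maximum principle, \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol. III (1972), 333--359.
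\bibitem{TA} N. Tuo and A. Aman, Robust optimal problem for dynamic risk measures governed by BSDEs with jumps and delayed generator, arXiv:2110.02075.
\bibitem{ZZ} S. Zheng and G. Zong, BSDEs and SDEs with time-advanced and -delayed coefficients, arXiv:1701.05106.
\bibitem{ZR} Q. Zhou and Y. Ren, Reflected backward stochastic differential equations with time delayed generators, \emph{Statist. Probab. Lett.} 82 (2012), 979--990.
\bibitem{Zhu} X. Zhu, Backward stochastic viability property with jumps and applications to the comparison theorem for multidimensional BSDEs with jumps, arXiv:1006.1453.
\end{thebibliography}
\end{document}
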